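# Can One Hear a Decision Problem Through a Single Experiment?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with finitely many states and actions values $k$ independent draws from one known experiment with finitely many signals and full support. We ask what these values reveal about her payoffs. With two states, they identify every decision problem, up to an action-independent payoff, if and only if the experiment is neither symmetric nor arithmetic. With any number of states and for almost every experiment, they identify the normalized value function on a union of faces of the belief simplex, the Kullback–Leibler Delaunay complex of the states. In general they identify it at no other belief except the prior. For almost every experiment with more signals than states, the demand curve at low prices already identifies it on that complex. With three or more states, identification fails for every experiment once infinitely many actions are allowed.

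***Keywords:*** Value of Information, Demand for Information, Identification

***JEL Classifications:*** C44; D81; D83

## 1 Motivation

How much does an agent give away by what she will pay for a larger sample? Whitmeyer (2024) shows that finitely many comparisons of experiments, some of them cardinal, identify her decision problem. Those experiments are tailored to her: their posteriors sit on the corners and walls of her decision regions. A laboratory or a pollster has no such freedom. It owns one test, and its customers choose only how many times to run it.

There is reason to expect that little can be learned this way. Moscarini and Smith (2002) show that, to leading order, the demand for cheap draws depends on the experiment and not on the size of the agent's payoffs. Moreover, each sample size yields a single number, which averages over all the posteriors she might reach.

We find that the exact values nevertheless reveal a great deal. There are three main results, all for finite decision problems and finite, full-support experiments.

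Theorem 3.3 settles the two-state case for every experiment. There are two obstacles to identification: the posteriors may be confined to a discrete set, or the experiment may treat the states symmetrically. Absent these, the marginal values of draws beyond any given sample size determine the decision problem.

Theorem 4.4 and Proposition 4.5 settle the many-state case for almost every experiment. What can be heard is the value function on those sets of states that a large sample can leave tied for most likely. In particular, every decision problem is identified exactly when some frequency of signals is equally likely in all states.

Theorem 5.1 replaces values with purchases. For almost every experiment with more signals than states, the same conclusions follow from the number of draws the agent buys at each low price.

## 2 The Question at Hand

A decision-maker (DM) faces states $\Theta=\{1,\dots,n\}$, $n\ge2$, and holds a known full-support prior $\mu\in\Delta=\Delta(\Theta)$. Until Section 6 she has finitely many actions, though we know no bound on their number. Her utility $u$ induces the value function
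$$V(x)=\max_a\sum_\theta x_\theta\,u(a,\theta).$$

Two problems are *equivalent* if $V-\hat V$ is affine. This means that their undominated actions agree up to relabeling and an action-independent payoff (Whitmeyer, 2024, Lemma 3.3). A problem is *normalized* if $\max_a u(a,\theta)=0$ for each $\theta$. Every problem is equivalent to a normalized one, and normalized problems are equivalent only if $V=\hat V$.

A *source* is an experiment $\pi$ with signals $S=\{1,\dots,m\}$ whose distributions $\pi_1,\dots,\pi_n$ are distinct and have full support. Let $X_k$ be the posterior after $k$ conditionally independent draws. The value of those draws is
$$W_k=\mathbb E\,V(X_k)-V(\mu).$$

**Definition 2.1.** Two problems are *isospectral* if $W_k=\hat W_k$ for all $k$. They are *eventually isospectral* if $W_{k+1}-W_k=\hat W_{k+1}-\hat W_k$ for all large $k$. A source is *identifying* if any two eventually isospectral problems are equivalent.

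> **Hearing the decision problem:** which sources are identifying? When a source is not, which part of the decision problem does it reveal?

### 2.1 Recasting the Question

A sample is a vector of signal counts $\alpha\in\mathbb N^m$, of size $|\alpha|=\sum_s\alpha_s$. Write $\pi_\theta^\alpha=\prod_s\pi_\theta(s)^{\alpha_s}$ and $\alpha!=\prod_s\alpha_s!$. Let $x(\alpha)$ be the posterior and $a(\alpha)$ an action optimal there. Then
$$\mathbb E\,V(X_k)=\sum_\theta\sum_{|\alpha|=k}\frac{k!}{\alpha!}\,\pi_\theta^\alpha\,\mu_\theta\,u(a(\alpha),\theta).\tag{1}$$
For a normalized problem this tends to $0$, since the DM eventually learns the state. The question is whether the differences between two problems can cancel in (1) at every large $k$.

Only the products $\mu_\theta u(a,\theta)$ matter in (1), so with an unknown prior our results apply to these products. No finite list of sample sizes can identify every problem, since it involves only finitely many posteriors.

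## 3 Answering the Question for Two States

Let $n=2$, $p=\pi_1$, $q=\pi_2$ and $\ell_s=\log(p_s/q_s)$. We merge signals with the same $\ell_s$, which leaves $W_k$ unchanged. Put $\varphi(z)=\sum_sq_se^{z\ell_s}$. This function is strictly convex, and $\varphi(0)=\varphi(1)=1$.

**Definition 3.1.** The source is *arithmetic* if all the $\ell_s$ are integer multiples of one number. It is *symmetric* if a permutation of the signals interchanges $p$ and $q$; equivalently, if $\varphi(z)=\varphi(1-z)$ for all $z$.

The *mirror image* $V^*$ of $V$ is obtained by interchanging $\mu_1u(a,1)$ and $\mu_2u(a,2)$ for every action.

We will reduce (1) modulo a large prime $P$. At well-chosen sample sizes only boundedly many terms then survive. The first lemma lets us return from such congruences to the real numbers. It uses Vinogradov's (1954) theorem that, for irrational $\tau$, the numbers $\tau P$ are equidistributed modulo one as $P$ runs over the primes.

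**Lemma 3.2.** *Let $\tau$ be irrational, $I$ a nonempty bounded open interval, $\Lambda\subset\mathbb R$ a finitely generated ring, and $\Phi$ a nonzero polynomial over $\Lambda$. For infinitely many primes $P$ there are an integer $r$ with $\tau P-r\in I$ and a homomorphism from $\Lambda$ to a field of characteristic $P$ that does not send $\Phi(r)$ to zero.*

*Proof.* Adjoin to $\Lambda$ the inverse of the leading coefficient of $\Phi$. By the Nullstellensatz there is a homomorphism from $\Lambda$ to a number field. Its image lies in $\mathcal O[1/N_0]$, where $\mathcal O$ is the ring of integers and $N_0$ is a positive integer. Clear the denominators in the image of $\Phi$ with a power of $N_0$ and take the norm. This gives a nonzero integer polynomial $\Pi$, of degree $d$, say. If $P\nmid N_0\Pi(r)$, reduction modulo a prime of $\mathcal O$ above $P$ gives the required homomorphism.

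By Vinogradov's theorem, the number of primes $P\in[B,2B]$ that admit an integer $r$ with $\tau P-r\in I$ has order $B/\log B$. It suffices to show that $P\mid\Pi(r)$ for only $O(\sqrt B)$ of them.

By Dirichlet's approximation theorem there are coprime integers $a,b$ with $1\le b\le\sqrt B$ and $|b\tau-a|\le1/\sqrt B$. As $\tau$ is irrational, $b\to\infty$ with $B$. The integer $w=br-aP$ is $O(\sqrt B)$ and is coprime to $b$. Hence $w/b$ is not a root of $\Pi$ when $B$ is large. If $P\mid\Pi(r)$, then $P$ divides the nonzero integer $b^d\,\Pi(w/b)=O(B^{d/2})$. That integer has $O(1)$ prime factors of size at least $B$, and there are $O(\sqrt B)$ possible values of $w$. ∎

**Theorem 3.3.** *Let there be two states.*

1. *A source that is neither arithmetic nor symmetric is identifying.*
2. *If the source is symmetric but not arithmetic, two problems are eventually isospectral if and only if $V+V^*$ and $\hat V+\hat V^*$ differ by an affine function.*
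3. *If the source is arithmetic or symmetric, there are inequivalent isospectral problems.*

*Proof.* Let $L_k$ be the log-likelihood ratio after $k$ draws, a random walk with steps $\ell_s$. Define
$$G(y)=\max_a\{\mu_1u(a,1)e^y+\mu_2u(a,2)\}-\max_a\{\mu_1\hat u(a,1)e^y+\mu_2\hat u(a,2)\}.$$
Then $\mathbb E\,(V-\hat V)(X_k)=\mathbb E_q\,G(L_k)$, and the problems are equivalent exactly when $G$ has no kink. With $f(y)=\sum_sq_sG(y+\ell_s)-G(y)$,
$$(W_{k+1}-W_k)-(\hat W_{k+1}-\hat W_k)=\mathbb E_q\,f(L_k).\tag{2}$$
The function $f$ is continuous. It has compact support because $\varphi(0)=\varphi(1)=1$. If $y$ is the largest kink of $G$, then $y-\min_s\ell_s$ is a kink of $f$. So $f=0$ only if the problems are equivalent.

Write $f(y)=f_0(y)+e^yf_1(y)$, where $f_0$ and $f_1$ are compactly supported step functions, set equal at each jump to the average of their one-sided limits. If $f_0$ jumps by $J(y)$ at $y$, continuity of $f$ makes $f_1$ jump by $-e^{-y}J(y)$. Let $\mathsf P^0_k$ and $\mathsf P^1_k$ be the laws of $L_k$ under $q$ and $p$, so that $\mathsf P^1_k(y)=e^y\,\mathsf P^0_k(y)$. Eventual isospectrality says that
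$$\sum_{\nu=0,1}\sum_y\mathsf P^\nu_k(y)f_\nu(y)=0\quad\text{for all large }k.\tag{3}$$

In Steps 1–4 we assume that the source is not arithmetic, that (3) holds, and that $f\neq0$. We deduce that the source is symmetric.

**Step 1: An irrational travel time.** Let $d_1=-\min_s\ell_s>0$ and $d_2=-\max_s\ell_s<0$. Put $\tau(v)=v/d_1$ for $v>0$ and $\tau(v)=v/d_2$ for $v<0$. This is the time the walk needs to return from $v$ to the origin at top speed.

Some positive step and some negative step have an irrational ratio, so the walk can reach nonzero points arbitrarily near $0$. On the other hand, the rational multiples of $d_i$ in the group generated by the steps form a cyclic group, whose nonzero elements stay away from $0$. We may therefore fix $j$ such that
$$\tau=\min\{\tau(v):v\ne0,\ \mathsf P^0_j(v)>0\}$$
is irrational. Let $\mathcal I\subseteq\{1,2\}$ be the nonempty set of $i$ with $\mathsf P^0_j(\tau d_i)>0$.

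Let $\sigma_i$ be the $q$-probability of the step $-d_i$, and define the formal sums
$$\Psi_i(Z)=\sum_s\frac{q_s}{\sigma_i}Z^{1+\ell_s/d_i},\qquad E_i(Z)=\sum_yJ(y)Z^{-y/d_i}\ne0.$$
We write $[Z^\xi]$ for the coefficient of $Z^\xi$. Each $\Psi_i$ has constant term $1$, and its other exponents are positive. So $\Psi_i^r=\sum_l\binom rl(\Psi_i-1)^l$ makes sense for an indeterminate $r$. Its coefficients are polynomials in $r$, and it has finitely many exponents below any bound. Put
$$U_{i\nu}(t,r)=\sum_\xi e^{\nu d_i\xi}\,f_\nu\big(d_i(t+\xi)\big)\,[Z^\xi]\Psi_i^r.$$
This is a polynomial in $r$ and a step function of $t$, with finitely many jumps in any bounded interval.

For integers $r\ge0$ we have $\mathsf P^0_r(d_i(\xi-r))=\sigma_i^r[Z^\xi]\Psi_i^r$. Hence, for any number $P$,
$$\sum_y\mathsf P^\nu_r(y)f_\nu(P\tau d_i+y)=(\sigma_ie^{-\nu d_i})^r\,U_{i\nu}(\tau P-r,r).\tag{4}$$

**Step 2: Reduction modulo primes.** Let $M(t)$ be the matrix with rows $h=0,1,2,\dots$, columns $(i,\nu)\in\mathcal I\times\{0,1\}$, and entries
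$$(\sigma_ie^{-\nu d_i})^h\,U_{i\nu}(t-h,r+h)\in\mathbb R[r].$$
Let $\mathcal D$ be the countable set of $t$ at which some row is not locally constant. Among $t\notin\mathcal D$, choose $t_0$ to maximize the rank of $M(t)$ over $\mathbb R(r)$, and choose rows that form a basis of the row space of $M(t_0)$. These rows are constant on a bounded open interval $I\ni t_0$. By maximality, $M(t)$ has the same kernel for all $t\in I\setminus\mathcal D$.

We claim that this kernel is nonzero. If not, the chosen rows form a square matrix with determinant $\Phi(r)\neq0$. Let $\Lambda$ be the ring generated by the coefficients of their entries, the values of $f_0$ and $f_1$, and the numbers $p_s$, $q_s$ and $\mathsf P^\nu_j(\tau d_i)$, $i\in\mathcal I$, together with the inverses of these last three families. Take a large prime $P$, an integer $r$ and a homomorphism as in Lemma 3.2.

Let $h$ be a chosen row and $r'=r+h$. In characteristic $P$ the $P$th power map is additive, so
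$$\mathsf P^\nu_{jP+r'}(y)=\sum_v\mathsf P^\nu_j(v)^P\,\mathsf P^\nu_{r'}(y-Pv).$$
The image of (3) at $k=jP+r'$ is therefore
$$\sum_v\sum_\nu\mathsf P^\nu_j(v)^P\sum_y\mathsf P^\nu_{r'}(y)f_\nu(Pv+y)=0.\tag{5}$$
The term $v=0$ vanishes by (3) at $k=r'$, because $\mathsf P^0_j(0)=\mathsf P^1_j(0)$. If $\tau(v)>\tau$, then $r'=\tau P+O(1)$ steps cannot lead from $Pv$ to the support of $f_\nu$, so that term vanishes too. Only the terms $v=\tau d_i$, $i\in\mathcal I$, remain.

By (4), every chosen row then annihilates the vector with coordinates $\mathsf P^\nu_j(\tau d_i)^P(\sigma_ie^{-\nu d_i})^r$. These coordinates are images of units of $\Lambda$, so they are nonzero. Thus $\Phi(r)$ is sent to zero, a contradiction.

**Step 3: Taking jumps.** Choose a nonzero vector of polynomials $\omega_{i\nu}(r)$ in the common kernel. At every $t\in I$, both one-sided limits of each row annihilate it, and hence so does the row's jump. The jump of entry $(h,(i,\nu))$ at $t$ is
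$$\operatorname{sgn}(d_i)\,(-e^{-d_it})^\nu\,\sigma_i^h\,[Z^{h-t}]E_i\Psi_i^{r+h}.$$
Put $R_i(t,r)=\operatorname{sgn}(d_i)\big(\omega_{i0}(r)-e^{-d_it}\omega_{i1}(r)\big)$, and let $\mathcal J\subseteq\mathcal I$ be the nonempty set of $i$ with $R_i\not\equiv0$. Then
$$\sum_{i\in\mathcal J}R_i(t,r)\,\sigma_i^h\,[Z^{h-t}]E_i\Psi_i^{r+h}=0\tag{6}$$
for all $t\in I$ and all integers $h\ge0$, identically in $r$.

**Step 4: The two sides must mirror each other.** Let $H\subset\mathbb R$ be the group generated by the exponents of $E_i$ and $\Psi_i$, $i\in\mathcal J$. Each $\Psi_i$ has an irrational exponent, since the source is not arithmetic. Take a homomorphism $H\to\mathbb R$ that vanishes on $H\cap\mathbb Q$ and is positive at one such exponent. Perturb it slightly to an injective homomorphism $\lambda$. Among the exponents of the $\Psi_i$, $i\in\mathcal J$, the maximizer $\delta$ of $\lambda$ is then unique and irrational. In particular $\delta>0$.

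Let $c_i=[Z^\delta]\Psi_i\ge0$, and fix $w\in H$. If $c_i=0$, then $[Z^{N\delta+w}]E_i\Psi_i^N=0$ for large $N$. If $c_i>0$, write $\Psi_i=c_iZ^\delta(1+\eta_i)$, where $\lambda$ is negative at every exponent of $\eta_i$. For all integers $N\ge0$,
$$[Z^{N\delta+w}]E_i\Psi_i^N=c_i^N\,Q_{iw}(N),\qquad Q_{iw}(N)=\sum_l\binom Nl[Z^w]E_i\eta_i^l.$$
Only finitely many $l$ contribute, so $Q_{iw}$ is a polynomial.

In (6), take $t=h-N\delta-w$ and $r=N-h$. Whenever $N$ is large and $t\in I$ is congruent to $-N\delta-w$ modulo one, we obtain
$$\sum_{i\in\mathcal J:\ c_i>0}(\sigma_i^\delta c_i)^N\,\sigma_i^{t+w}\,R_i\big(t,(1-\delta)N-w-t\big)\,Q_{iw}(N)=0.\tag{7}$$
The left side is a finite sum of terms $\rho^NN^lF_{\rho l}(t)$, with $\rho>0$ and $F_{\rho l}$ entire. As $\delta$ is irrational, every point of $I$ is a limit of admissible values of $t$ with $N\to\infty$. If some $F_{\rho l}$ were nonzero, dividing by the fastest-growing such $\rho^NN^l$ would show that its coefficient vanishes on $I$. So every $F_{\rho l}$ is zero.

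Choose $i$ with $c_i>0$, and let $w$ be an exponent of $E_i$. Then $Q_{iw}(0)\neq0$, so the $i$th term of (7) is not identically zero, and the other term must cancel it. It follows that
$$\mathcal J=\{1,2\}\qquad\text{and}\qquad c_1=\chi^\delta c_2>0,\quad\text{where }\chi=\sigma_2/\sigma_1.\tag{8}$$
Moreover, for every $w\in H$ and all complex $t$ and $N$,
$$R_1(t,r)\,Q_{1w}(N)=-\chi^{t+w}R_2(t,r)\,Q_{2w}(N),\qquad r=(1-\delta)N-w-t.\tag{9}$$

Thus $Q_{1w}$ and $Q_{2w}$ are both zero or both nonzero. In the latter case they are proportional. Otherwise, after common factors are cancelled, one has a complex root that the other lacks. Then (9) gives $R_i(t,r_0-t)\equiv0$ for some $i$ and $r_0$. Since $e^{-d_it}$ is not a rational function, this forces $\omega_{i0}=\omega_{i1}=0$, contrary to (8).

By (9), the constant $\kappa$ in $Q_{1w}=\kappa\chi^wQ_{2w}$ equals $-\chi^tR_2/R_1$, so it does not depend on $w$. Evaluating at $N=0$ and $N=1$ gives
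$$E_1(Z)=\kappa E_2(\chi Z),\qquad E_1(Z)\Psi_1(Z)=\kappa E_2(\chi Z)\Psi_2(\chi Z).$$
Hence $\Psi_1(Z)=\Psi_2(\chi Z)$. Comparing the largest exponents gives $d_2=-d_1$. Substituting $Z=e^{d_1z}$ then gives $\varphi(z)=\varphi(z_0-z)$, with $z_0=-(\log\chi)/d_1$. As $\varphi$ equals $1$ only at $0$ and $1$, we have $z_0=1$. The source is symmetric, which proves part 1.

**Step 5: The remaining sources.** Let the source be symmetric. Taking mirror images replaces $G(y)$ by $G^*(y)=e^yG(-y)$, and
$$\mathbb E_q\,G^*(L_k)=\mathbb E_p\,G(-L_k)=\mathbb E_q\,G(L_k).$$
So every problem is isospectral to its mirror image. This gives the "if" in part 2.

For the converse, $G+G^*$ also leads to (3), and its function $f$ satisfies $f_1(y)=f_0(-y)$. Since $\mathsf P^1_k(y)=\mathsf P^0_k(-y)$, the terms $(v,\nu)$ and $(-v,1-\nu)$ in (5) are equal. For odd $P$, the terms with $v=\tau d_1$ therefore sum to zero by themselves. If $f\ne0$, Steps 2–4 then apply with $\mathcal I=\{1\}$, contradicting (8). So $G+G^*$ has no kink, as required.

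For part 3, if the source is symmetric, take a problem with a single kink, at some $y\neq0$, and its mirror image. If the source is arithmetic, some open interval of beliefs contains no posterior. Take a problem with a kink there, and add an undominated action that is optimal only inside that interval. ∎

For example, a coin that lands heads with probability $1/2$ or $1/3$, depending on the state, is identifying. A coin with probabilities $2/3$ and $1/3$ is not.

## 4 The Audible Part of the Simplex

With more states a new obstacle appears: a large sample may be unable to leave the DM uncertain among all of them. For $z\in\mathbb R^m$, let $\ell_\theta(z)=\sum_sz_s\log\pi_\theta(s)$.

**Definition 4.1.** A set $T\subseteq\Theta$ is *confusable* if $T=\arg\max_\theta\ell_\theta(z)$ for some frequency vector $z\in\Delta(S)$. The *audible complex* $\Omega\subseteq\Delta$ is the union of the faces $\Delta(T)$ over confusable $T$.

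The maximizers of $\ell_\theta(z)$ are the states nearest to $z$ in Kullback–Leibler divergence, so $\Omega$ is the Delaunay complex of the states for that divergence. It contains every vertex of $\Delta$: take $z=\pi_\theta$. For a coin, it is the path of edges joining states with neighboring biases.

We call a source *generic* if

- **(G1)** the numbers $\pi_\theta(s)$, for $\theta\in\Theta$ and $s<m$, are algebraically independent over $\mathbb Q$; and
- **(G2)** the $nm$ numbers $\log\pi_\theta(s)$ are algebraically independent over $\mathbb Q$.

Almost every source is generic, because each of the countably many possible relations confines $\pi$ to the zero set of a nonzero analytic function. For (G2), note that analytic continuation around $\pi_\theta(s)=0$ adds $2\pi\sqrt{-1}$ to one logarithm alone. Hence no nonzero polynomial in the logarithms vanishes identically.

The next lemma says that terms in (1) can cancel only if they come from an algebraically thin set of samples.

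**Lemma 4.2.** *Assume (G1). For each $\theta$, let $c_\theta:\mathbb N^m\to\mathbb R$ take finitely many values, and vanish whenever $|\alpha|$ is large and $\alpha/|\alpha|$ lies in a fixed neighborhood of $\pi_\theta$. Suppose that, for every $k$ in a set $K$,*
$$\sum_\theta\sum_{|\alpha|=k}\frac{k!}{\alpha!}\,c_\theta(\alpha)\,\pi_\theta^\alpha=0.\tag{10}$$
*Then there is a nonzero polynomial that vanishes at every $\alpha$ for which $|\alpha|\in K$ and some $c_\theta(\alpha)\neq0$.*

*Proof.* The values of the $c_\theta$ span a finite-dimensional vector space over the field $\mathbb Q(\pi)$ generated by the entries of the source. Choose a linear functional on it that is nonzero at every nonzero value. Apply it to (10) and clear denominators. This preserves (10) and the zero set of each $c_\theta$. So we may assume that the values are polynomials in the entries of the source, with rational coefficients and degree at most some $D$.

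By (G1), equation (10) is now a polynomial identity. Fix $\theta$. Replace $\pi_\theta$ by a variable $p$ with $\sum_sp_s=1$, and hold the other distributions fixed. The terms from the other states have degree at most $D$ in $p$. After homogenizing, we obtain
$$\sum_{|\alpha|=k}\frac{k!}{\alpha!}\,C_\alpha(p)\,p^\alpha=B_k(p)\,(p_1+\dots+p_m)^k.\tag{11}$$
Here $C_\alpha=\sum_{|\eta|=D}C_{\alpha,\eta}p^\eta$ and $B_k=\sum_{|\eta|=D}B_{k,\eta}p^\eta$ are real forms. The $C_\alpha$ range over a finite set, and $C_\alpha=0$ exactly when $c_\theta(\alpha)=0$.

Let $(\beta)_\eta=\prod_s\beta_s(\beta_s-1)\cdots(\beta_s-\eta_s+1)$. Comparing the coefficients of $p^\beta$ in (11) gives
$$\sum_\eta C_{\beta-\eta,\eta}\,(\beta)_\eta=\sum_\eta B_{k,\eta}\,(\beta)_\eta\qquad(\beta\in\mathbb N^m,\ |\beta|=k+D),\tag{12}$$
where $C_{\beta-\eta}=0$ if $\beta-\eta\notin\mathbb N^m$.

For large $k$, the left side vanishes on a grid near $k\pi_\theta$ with $D+1$ points in each of $m-1$ independent directions of the hyperplane $|\beta|=k+D$. The right side has degree at most $D$ in $\beta$, so it vanishes on the whole hyperplane. Thus the left side of (12) is zero for every $\beta$, once $k\in K$ is large.

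Now let $c_\theta(\alpha)\ne0$, with $|\alpha|\in K$ large. Choose $\eta_0$ with $C_{\alpha,\eta_0}\ne0$, and take $\beta=\alpha+\eta_0$. Then
$$\sum_\eta e_\eta\,(\alpha+\eta_0)_\eta=0,\qquad e_\eta=C_{\beta-\eta,\eta}.$$
The vector $(e_\eta)$ is nonzero and belongs to a fixed finite set. The polynomials $(\beta)_\eta$ are linearly independent, since their leading monomials differ. So $\alpha$ is a zero of one of finitely many nonzero polynomials. Multiply these together over all $\theta$, and include a factor $|\alpha|-k$ for each of the finitely many small $k$. ∎

The samples that lead to a given part of $\Omega$ are not thin in this sense.

**Lemma 4.3.**

1. *For any source, each neighborhood of $\Omega$ contains $x(\alpha)$ for all but finitely many $\alpha$.*
2. *Assume (G2), and let $U$ be a relatively open subset of $\Delta$ that meets $\Omega$. Suppose either that $K$ contains all large integers, or that $K$ is infinite and $m>n$. Then no nonzero polynomial vanishes on $\{\alpha:|\alpha|\in K,\ x(\alpha)\in U\}$.*

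*Proof.* If $|\alpha|\to\infty$ and $\alpha/|\alpha|\to z$, the posterior probability of every state outside $\arg\max_\theta\ell_\theta(z)$ tends to zero. Part 1 follows by compactness.

For part 2, choose a confusable $T$, with frequency vector $z$, such that $U$ meets the relative interior of $\Delta(T)$. Fix $\theta_0\in T$ and put $d=|T|-1$. Let $M:\mathbb R^m\to\mathbb R^d$ have coordinates $\ell_\theta-\ell_{\theta_0}$, $\theta\in T\setminus\{\theta_0\}$.

The entries of $M$ are algebraically independent, so any $d$ or fewer columns are linearly independent. Since $Mz=0$, the vector $z$ has at least $d+1$ positive coordinates. In particular $m\ge d+1$. We can raise the zero coordinates of $z$ slightly and restore $Mz=0$ by adjusting $d$ positive ones. After rescaling, we may assume that $z$ has full support.

Let $\Gamma=\mathbb Z^m$ in the first case, and $\Gamma=\{v\in\mathbb Z^m:\sum_sv_s=0\}$ in the second. In either case $M\Gamma$ contains $d+1$ vectors with algebraically independent entries: columns of $M$, or differences of columns. Their $d\times d$ minors are linearly independent over $\mathbb Q$. By Kronecker's theorem, $M\Gamma$ is dense in $\mathbb R^d$.

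It follows that the elements $v\in\Gamma$ with $\|Mv\|<\varepsilon$ generate $\Gamma$, for any $\varepsilon>0$. Indeed, we can join $0$ to any $Mv$ by short steps in $M\Gamma$, and lift these to a chain from $0$ to $v$.

There is an open ball $O\subseteq\mathbb R^d$ such that $x(\alpha)\in U$ whenever $M\alpha\in O$ and $\ell_{\theta_0}(\alpha)-\ell_\theta(\alpha)$ is large enough for all $\theta\notin T$. The last condition holds for large $k$ if $\alpha$ stays within a bounded distance of $kz$.

Suppose a polynomial of degree at most $N$ vanishes on the set in question. Choose linearly independent $v_1,\dots,v_r\in\Gamma$, with $r=\operatorname{rank}\Gamma$, such that $N\sum_i\|Mv_i\|$ is less than half the radius of $O$. Choose integer vectors $\alpha_k=kz+O(1)$ with $|\alpha_k|=k$. The points $M\alpha_k$ are bounded. By adding to $\alpha_k$ an element of a fixed finite subset of $\Gamma$, we can bring $M\alpha_k$ within half the radius of the center of $O$. For large $k\in K$, the polynomial then vanishes on the grid
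$$\alpha_k+\textstyle\sum_ij_iv_i,\qquad j_i\in\{0,\dots,N\},$$
and hence on its affine span. In the first case the span is $\mathbb R^m$. In the second, the spans are infinitely many parallel hyperplanes. Either way the polynomial is zero. ∎

**Theorem 4.4.** *Let the source be generic, and let two normalized problems be eventually isospectral. Then $V=\hat V$ on $\Omega$. Moreover, every action that is uniquely optimal at some belief in $\Omega$ in one problem appears in the other, with the same payoff in every state.*

*If $m>n$, these conclusions hold as soon as $W_k-\hat W_k$ takes the same value for infinitely many $k$.*

*Proof.* Let $K$ be the set of sample sizes on which $W_k-\hat W_k$ is assumed constant. On $K$, the difference $\mathbb EV(X_k)-\mathbb E\hat V(X_k)$ is constant and tends to zero, so it is zero. By (1), equation (10) holds with
$$c_\theta(\alpha)=\mu_\theta\big[u(a(\alpha),\theta)-\hat u(\hat a(\alpha),\theta)\big].$$

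If $|\alpha|$ is large and $\alpha/|\alpha|$ is near $\pi_\theta$, the posterior is near the vertex $\theta$. As there are finitely many actions, both chosen actions are then optimal in state $\theta$, and $c_\theta(\alpha)=0$. So Lemma 4.2 applies.

By Lemma 4.3, every open set meeting $\Omega$ therefore contains a posterior $x(\alpha)$ at which all the $c_\theta(\alpha)$ vanish. At that belief the two problems have optimal actions with the same payoff vector. Continuity gives $V=\hat V$ on $\Omega$. The claim about actions follows because unique optimality is an open condition. ∎

The next result shows that $\Omega$ is the limit of what can be heard.

**Proposition 4.5.**

1. *For any source, two normalized problems are eventually isospectral if their actions that are optimal somewhere on $\Omega$ have the same set of payoff vectors.*
2. *For a generic source and any belief $x\notin\Omega\cup\{\mu\}$, there are isospectral normalized problems with $V(x)\neq\hat V(x)$.*

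*Proof.* An action that is optimal nowhere on the compact set $\Omega$ is optimal nowhere in some neighborhood of it. So in part 1, $V=\hat V$ near $\Omega$, and Lemma 4.3(1) applies.

For part 2, consider the tent functions
$$g_y(x')=\max\{1,\|x'-y\|_\infty/\varepsilon\}-\|x'-y\|_\infty/\varepsilon.$$
Each equals $1$ at $y$ and vanishes at distance $\varepsilon$ or more from $y$. If $x$ is not a posterior, let $g=g_x$. By Lemma 4.3(1), for small $\varepsilon$ this vanishes on $\Omega$ and at every posterior.

Suppose instead that $x=x(\alpha)$, so that $\alpha\ne0$. Choose another sample $\alpha'$ of the same size, and let
$$g=\frac{g_{x(\alpha)}}{\Pr(\alpha)}-\frac{g_{x(\alpha')}}{\Pr(\alpha')}.$$
By (G2), distinct samples have distinct posteriors. These are interior beliefs, whereas $\Omega\neq\Delta$ lies in the boundary. So for small $\varepsilon$, the function $g$ vanishes on $\Omega$ and at all other posteriors.

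In both cases $g(x)\ne0$ and $\mathbb E\,g(X_k)=0$ for all $k\ge0$. By construction, $g=V-\hat V$ for two convex piecewise-affine functions. Since $g$ vanishes at the vertices, subtracting one affine function normalizes both. ∎

The prior is a genuine exception, since $V(\mu)=-\lim_kW_k$ for a normalized problem. Combining the last two results gives a simple test.

**Corollary 4.6.** *A generic source is identifying if and only if $\ell_1(z)=\dots=\ell_n(z)$ for some $z\in\Delta(S)$.*

For a generic source this requires $m\ge n$, as the proof of Lemma 4.3 shows. When $m\ge n\ge3$, the condition holds on one nonempty open set of sources and fails on another. It holds near the source that reports the state with a small uniform error, with one signal split into several if $m>n$. It fails whenever $\pi_2(s)^2>\pi_1(s)\pi_3(s)$ for every $s$.

## 5 Identifying a Decision Problem from Demand

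Suppose now that draws cost $c>0$ utils each, and that the DM chooses her sample size in advance to maximize $W_k-ck$. Two problems have the *same demand at low prices* if there is a $\bar c>0$ such that, at every price $c<\bar c$, some sample size is optimal in both.

**Theorem 5.1.** *Let two normalized problems have the same demand at low prices.*

1. *If the source is generic and $m>n$, the conclusions of Theorem 4.4 hold. If, in addition, $\Theta$ is confusable, then $V=\hat V$.*
2. *If $n=2$, the source is not symmetric, and the $\ell_s$ do not all lie in one arithmetic progression, then $V=\hat V$.*

*Proof.* Let $k(c)$ be a common optimum. The convex functions $\max_k(W_k-ck)$ and $\max_k(\hat W_k-ck)$ share the subgradient $-k(c)$ on $(0,\bar c)$, so they differ by a constant there. Hence $W_k-\hat W_k$ is constant on $K=\{k(c):0<c<\bar c\}$.

If $K$ is finite, some $k$ is optimal in both problems at arbitrarily low prices, so $\mathbb EV(X_k)=\mathbb E\hat V(X_k)=0$. The nonpositive convex functions $V$ and $\hat V$ then vanish at an interior belief, and hence everywhere. We may thus assume that $K$ is infinite. Part 1 follows from Theorem 4.4.

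For part 2, $V$ is not affine, since $K$ is infinite. Comparing it with the zero problem in (2) gives $W_{k+1}-W_k=\mathbb E_qf(L_k)$, where $f\neq0$, and $f\ge0$ by convexity. Let $z^*$ minimize $\varphi$, and put $\rho=\varphi(z^*)<1$. The steps have mean zero under the probabilities $q_se^{z^*\ell_s}/\rho$.

We use the local limit theorem (Shepp, 1964). If the steps of a walk have mean zero and finite variance and lie in no arithmetic progression, then $\sqrt k\,\mathbb E\,\psi(L_k)$ tends to a fixed positive multiple of $\int\psi$, for every continuous, compactly supported $\psi$. Taking $\psi(y)=e^{-z^*y}f(y)$ yields
$$W_{k+1}-W_k\sim C\rho^k/\sqrt k,\qquad C>0.$$
Marginal values are therefore eventually positive and strictly decreasing to zero. So every large $k$ is the unique optimum at some price below $\bar c$, and belongs to $K$. The problems are eventually isospectral, and Theorem 3.3 applies. ∎

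Part 2 covers, for instance, $p=(\tfrac12,\tfrac13,\tfrac16)$ and $q=(\tfrac13,\tfrac13,\tfrac13)$. The third signal matters.

**Proposition 5.2.** *For any source with $n=m=2$, there are inequivalent problems with the same demand at every price.*

*Proof.* Let $V$ have a single kink, at a log-likelihood ratio $y^*\ne0$. Obtain $\hat V$ by adding an action that is optimal exactly on the window $|y-y^*|\le\varepsilon$, with $\varepsilon$ small. If $L_k$ cannot lie in the window, then $W_k=\hat W_k$.

Otherwise $k\ge1$ and exactly one value $y$ of $L_k$ lies in the window, with $q$-probability $w$, say. In either problem, draw $k+1$ is worth at least a fixed positive multiple of $w$, since from $y$ it can lead well to either side of the kink. Draw $k$ can change the optimal action only from the two possible predecessors of $y$. Each has probability $O(w)$, and the gain there is $O(\varepsilon)$. The constants do not depend on $k$ or $\varepsilon$.

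So for small $\varepsilon$, draw $k+1$ is worth strictly more than draw $k$, and neither DM ever buys exactly $k$ draws. The two value sequences agree at all other sample sizes, so the demands coincide. ∎

## 6 The Relevance of Finitely Many Actions

Our positive results place no bound on the number of actions. With three or more states, however, that number must be finite.

**Proposition 6.1.** *Let $n\ge3$, and take any source. The quadratic scoring problem $V(x)=\|x\|^2$ is isospectral to an inequivalent problem with bounded utility and a smooth value function.*

*Proof.* Give interior beliefs the coordinates $y_\theta(x)=\log\frac{x_\theta\mu_n}{x_n\mu_\theta}$, $\theta<n$. In state $n$, the coordinates of $X_k$ form a random walk $L_k=Y_1+\dots+Y_k$. Write $y\wedge y'=y_1y_2'-y_2y_1'$. For a smooth, compactly supported $\psi$, put
$$f(y)=\mathbb E_n\big[(Y_1\wedge y)\,\psi(y+Y_1)\big].$$
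Exchangeability gives $\mathbb E_n[Y_{k+1}\mid L_{k+1}]=L_{k+1}/(k+1)$. Hence, for all $k\ge0$,
$$\mathbb E_nf(L_k)=\mathbb E_n\big[(Y_{k+1}\wedge L_{k+1})\,\psi(L_{k+1})\big]=0.$$

Some step $v$ has $v_1\neq0$. Taking $\psi$ to be a narrow bump at a point $y$ with $v\wedge y\ne0$ makes $f(y-v)\neq0$. The function $g(x)=x_nf(y(x))$ is then smooth and nonzero, and it vanishes near the boundary of $\Delta$. In particular it is not affine. It satisfies $\mathbb E\,g(X_k)=\mu_n\mathbb E_nf(L_k)=0$. For small $\varepsilon$, the function $\hat V=V+\varepsilon g$ is convex, and its tangent planes are the actions of the required problem. ∎

## 7 Related Work

The starting point is Whitmeyer (2024), whose title alludes to Kac (1966). He obtains a finite collection of identifying experiments that depends on the decision problem. We use infinitely many exact observations, but they all concern one experiment that the observer does not choose. Whitmeyer (2023) and De Lara (2026) compare decision problems by the values they assign to all experiments.

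The closest work on repeated draws is Moscarini and Smith (2002), who derive the asymptotic marginal value of a draw and the resulting demand. The estimate in the proof of Theorem 5.1(2) is a version of theirs. Park and Lee (2026) study the exponential rate of regret in general finite decision problems. Keppo, Moscarini and Smith (2008) link the value of information to the heat equation through a two-state Gaussian source. That source is symmetric, so the mirror argument in Theorem 3.3 shows that it is not identifying. These papers go from the decision problem to its values, whereas we go in the opposite direction.

Kwaśnicki (2020) and Larsen (2024) ask when an unknown random walk can be recovered from partial information about its distributions. In our problem the walk is known and the function averaged along it is not. In this respect it resembles the polynomial moment problem solved by Pakovich and Muzychuk (2009). Reducing a sequence of vanishing moments modulo large primes is an existing idea; see Françoise, Pakovich, Yomdin and Zhao (2011). Voronoi and Delaunay structures for the Kullback–Leibler divergence are developed by Boissonnat, Nielsen and Nock (2010).

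We have not classified the nongeneric sources with three or more states, and we make no claim about recovery from noisy values.
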